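\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bb}{\bm\beta}
\newcommand{\bt}{\bm\theta}
\newcommand{\bD}{\bm\Delta}
\newcommand{\bSig}{\bm\Sigma}
\newcommand{\X}{\mathbf X}
\newcommand{\Q}{\mathbf Q}
\newcommand{\bS}{\mathbf S}
\newcommand{\bC}{\mathbf C}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bR}{\mathbf R}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}
\newcommand{\bv}{\mathbf v}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}

\begin{document}

\begin{center}
{\Large\bf Renewable Multiplicative Regression for Arbitrary\\[4pt]
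Batch Schedules under a Second Moment Condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The renewable estimator for multiplicative regression processes a data stream batch by batch and is meant to reproduce the least product relative error estimator of the pooled data. In this article, we prove that the two estimators differ by $o(N^{-1/2})$ almost surely, simultaneously for all ways of dividing $N$ observations into batches, provided that the first batch exceeds a finite random size that does not depend on $N$. The only moment condition is that the two matrices in the limiting sandwich covariance are finite, so the covariates may be heavy-tailed. We then give a modified estimator, with storage of the same order and no tuning parameter, for which the proviso on the first batch is not needed. For the original estimator it cannot be dropped. We construct a model with bounded covariates and log-normal errors in which that estimator diverges with positive probability, although the batch sizes tend to infinity.
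\end{abstract}

\section{Introduction}

An analyst who receives data as a stream often has to discard each batch after using it, and seldom controls how large the batches are. A guarantee for an online estimator should therefore depend as little as possible on the batch schedule. \citet{schifano2016} introduced the cumulatively updated estimating equation (CUEE) estimator and proved its consistency when the number of batches grows slowly. \citet{luo2020} introduced renewable estimation for generalized linear models, with the aim of removing this restriction. \citet{cao2026} treated expectile regression in the same framework. \citet{gao2026} obtained error bounds for a renewable lasso whose constants do not grow with the number of batches. They assume sub-Gaussian covariates, bounded second and third derivatives of the loss, and a lower bound on every batch size. \citet{ham2026} obtained batch-uniform bounds and tests for high-dimensional online M-estimation. In stochastic approximation, \citet{toulis2017} studied implicit gradient updates. \citet{asi2019} proved convergence and efficiency of averaged proximal methods, assuming a square-integrable gradient at every parameter value. \citet{bercu2020} and \citet{boyer2020} proved efficiency of stochastic Newton methods when the population Hessian is bounded.

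For positive responses, \citet{chen2010} proposed fitting a multiplicative model by relative errors, and \citet{chen2016} introduced the smooth and convex least product relative error (LPRE) criterion. The work closest to ours is \citet{wang2022}, who defined the renewable LPRE estimator. Their Theorems 1 and 2 state that it is consistent and has the limit law of the full-data estimator whenever the cumulative sample size diverges. Two questions remain. Their proof starts from a diverging first batch and proceeds by induction, without controlling the remainders uniformly in the number of batches. Also, the LPRE loss grows exponentially, so their conditions require exponential moments of the covariates. This excludes the $t_5$ design in their own simulations, as do the assumptions quoted above.

We address both questions. First, we prove that the renewable LPRE estimator is almost surely equivalent to the full-data estimator under a second moment condition at the true parameter alone. The result is uniform over all schedules whose first batch is large enough. Later batches may contain a single observation, and their boundaries may be chosen with knowledge of the entire stream. Second, we propose an anchored estimator that has the same property for every schedule. Third, we show that the original estimator can diverge when the first batch is fixed, even under all the conditions of \citet{wang2022}. Their theorems thus need an additional hypothesis.

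Section 2 fixes the model and notation, and Section 3 defines the two estimators. Section 4 states the results, and Section 5 discusses their scope. The Appendix contains the proofs.

\section{Model and Notations}

Let $(\X_i,Y_i)$, $i\ge1$, be independent and identically distributed, with
\begin{equation}\label{model}
Y_i=\exp(\bb_t^T\X_i)\,\epsilon_i,\qquad \X_i\in\mathbb R^p,\quad \epsilon_i>0 .
\end{equation}
Here $\bb_t$ is the true parameter and $p$ is fixed. The covariate may include an intercept, and the error may depend on the covariate. Write $e_i=\log\epsilon_i$. Apart from a factor 2 and an additive constant, the LPRE loss of observation $i$ is
\[
\ell_i(\bb)=\cosh(\bb^T\X_i-\log Y_i).
\]
The full-data estimator $\hat\bb_N$ minimizes $\sum_{i\le N}\ell_i(\bb)$.

A \emph{schedule} is a sequence of positive integers $n_1,n_2,\ldots$. Put $N_0=0$ and $N_b=n_1+\cdots+n_b$, and let $\D_b=\{N_{b-1}+1,\ldots,N_b\}$ be the $b$th batch. Let $\Pi_N$ be the set of all schedules $(n_1,\ldots,n_b)$ with $N_b=N$, where $b$ is arbitrary. Let $\Pi_N(m)$ consist of those with $n_1\ge m$. For batch $b$, define
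\[
\bS_b(\bb)=\sum_{i\in\D_b}\nabla\ell_i(\bb),\quad
\Q_b(\bb)=\sum_{i\in\D_b}\nabla^2\ell_i(\bb),\quad
\bC_b(\bb)=\sum_{i\in\D_b}\nabla\ell_i(\bb)\nabla\ell_i(\bb)^T .
\]
Our $\Q_b$ is the Hessian, whereas \citet{wang2022} use its negative. This does not change the estimator. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\by\|_{\bG}^2=\by^T\bG\by$.

\section{Methods}

\subsection{Renewable Estimation}

Starting from $\tilde\Q_0=\mathbf 0$, the renewable estimator $\tilde\bb_b$ of \citet{wang2022} is defined by
\begin{equation}\label{renew}
\tilde\Q_{b-1}(\tilde\bb_b-\tilde\bb_{b-1})+\bS_b(\tilde\bb_b)=\mathbf 0,\qquad
\tilde\Q_b=\tilde\Q_{b-1}+\Q_b(\tilde\bb_b).
\end{equation}
The solution exists and is unique if the covariates in the first batch span $\mathbb R^p$. Otherwise we define the estimator arbitrarily. Its covariance is estimated by $\tilde\bV_b=\tilde\Q_b^{-1}\{\sum_{l\le b}\bC_l(\tilde\bb_l)\}\tilde\Q_b^{-1}$. Summing (\ref{renew}) over the batches gives
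\begin{equation}\label{agg}
\tilde\Q_b\tilde\bb_b=\sum_{l\le b}\{\Q_l(\tilde\bb_l)\tilde\bb_l-\bS_l(\tilde\bb_l)\}.
\end{equation}
Thus $\tilde\bb_b$ minimizes a sum of quadratic approximations, in which batch $l$ is expanded at $\tilde\bb_l$.

\subsection{Anchored Updating}

In (\ref{agg}), a poor estimate produces an exponentially large Hessian, which in turn affects all later expansion points. To remove this feedback, we obtain the expansion points from a separate recursion that uses the Gram matrix. Starting from $\bar\bb_0=\mathbf 0$ and $\bG_0=\mathbf I$, define the \emph{anchor} $\bar\bb_b$ by
\begin{equation}\label{anchor}
\bG_{b-1}(\bar\bb_b-\bar\bb_{b-1})+\bS_b(\bar\bb_b)=\mathbf 0,\qquad
\bG_b=\bG_{b-1}+\sum_{i\in\D_b}\X_i\X_i^T .
\end{equation}
Once the covariates seen so far span $\mathbb R^p$, the \emph{anchored estimator} is
\begin{equation}\label{final}
\check\bb_b=\check\Q_b^{-1}\sum_{l\le b}\{\Q_l(\bar\bb_l)\bar\bb_l-\bS_l(\bar\bb_l)\},\qquad
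\check\Q_b=\sum_{l\le b}\Q_l(\bar\bb_l),
\end{equation}
with covariance estimate $\check\bV_b=\check\Q_b^{-1}\{\sum_{l\le b}\bC_l(\bar\bb_l)\}\check\Q_b^{-1}$. Like (\ref{renew}), this requires one convex minimization per batch and $O(p^2)$ stored numbers.

Formula (\ref{final}) is the CUEE formula of \citet{schifano2016} with a different intermediate estimator. The step (\ref{anchor}) is a preconditioned version of the implicit update studied by \citet{toulis2017} and \citet{asi2019}. The Gram matrix suits the LPRE loss because $\nabla^2\ell_i(\bb)\succeq\X_i\X_i^T$ for every $\bb$.

\section{Theoretical Properties}

We use the following two conditions.

\medskip
\noindent{\bf (R.1)} $\E\{(\epsilon+\epsilon^{-1})^2\|\X\|^2\}<\infty$.

\noindent{\bf (R.2)} $\E\{(\epsilon-\epsilon^{-1})\X\}=\mathbf 0$, and $\E(\X\X^T)$ is positive definite.
\medskip

\noindent Define
\[
\mathbb Q=\E\{\cosh(e_1)\X_1\X_1^T\},\qquad \mathbb C=\E\{\sinh^2(e_1)\X_1\X_1^T\},\qquad
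\bSig=\mathbb Q^{-1}\mathbb C\,\mathbb Q^{-1}.
\]
Condition (R.2) identifies $\bb_t$. Since $\cosh^2=1+\sinh^2$, condition (R.1) holds if and only if $\mathbb Q$ and $\mathbb C$ are finite. It is therefore the weakest moment condition under which $\bSig$ is defined.

For comparison, \citet{wang2022} use a mean-zero score and assume that (C.1) $\bb_t$ is interior to a compact set $\Theta$; (C.2) the population Hessian and the second moment matrix of the score are positive definite near $\bb_t$; and (C.3) $\sup_{\bb\in\Theta}N^{-1}\sum_{i\le N}\ell_i(\bb)^2\|\X_i\|^2=O_P(1)$. By the strong law, (R.1) is (C.3) with $\Theta$ replaced by the single point $\bb_t$. For $t_5$ covariates and independent log-normal errors, (R.1) holds, whereas $\E\ell_i(\bb)=\infty$ whenever the slopes of $\bb$ differ from the true ones.

Our first result concerns the unmodified renewable estimator.

\begin{theorem}\label{th1}
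Assume (R.1) and (R.2). There is an almost surely finite random integer $M$, depending on the stream but not on $N$ or the schedule, such that, almost surely,
\[
\max_{\Pi_N(M)}\Big\{\sqrt N\,\|\tilde\bb_b-\hat\bb_N\|+\|N\tilde\bV_b-\bSig\|\Big\}\longrightarrow0
\qquad(N\to\infty).
\]
Moreover, $\hat\bb_N\to\bb_t$ almost surely and $\sqrt N(\hat\bb_N-\bb_t)\stackrel{d}{\longrightarrow}N(\mathbf 0,\bSig)$.
\end{theorem}

For a first batch of fixed size $m$, the equivalence thus holds outside an event of probability $P(M>m)$. This probability tends to zero with $m$ and does not involve the number or the sizes of the later batches. For the anchored estimator, the exceptional event has probability zero.

\begin{theorem}\label{th2}
Assume (R.1) and (R.2). Then, almost surely,
\[
\max_{\Pi_N}\Big\{\sqrt N\,\|\check\bb_b-\hat\bb_N\|+\|N\check\bV_b-\bSig\|\Big\}\longrightarrow0
\qquad(N\to\infty).
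\]
\end{theorem}

If $n_1\to\infty$ in probability, then $P(n_1<M)\to0$. The two theorems therefore give the following basis for Wald inference.

\begin{corollary}
Assume (R.1) and (R.2). For each $N$, choose a schedule in $\Pi_N$ by any measurable rule, which may depend on all the data. Then
\[
\sqrt N(\check\bb_b-\bb_t)\stackrel{d}{\longrightarrow}N(\mathbf 0,\bSig),\qquad
N\check\bV_b\stackrel{P}{\longrightarrow}\bSig .
\]
The same holds for $\tilde\bb_b$ and $\tilde\bV_b$ if $n_1\to\infty$ in probability, however slowly.
\end{corollary}

Finally, we show that $M$ in Theorem \ref{th1} cannot be replaced by a constant, even one that depends on the distribution of the data.

\begin{theorem}\label{th3}
Let $p=4$, and let $\log\epsilon\sim N(0,1)$ be independent of $\X$. There is a distribution of $\X$ on $\{1\}\times[-1,1]^3$, with $\E(\X\X^T)$ positive definite, that has the following property. For every $m$ there is a deterministic schedule with $m\le n_1\le n_2\le\cdots$ and $n_b\to\infty$ such that, with positive probability, the first batch has full rank and
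\[
\|\tilde\bb_b-\bb_t\|\longrightarrow\infty\qquad(b\to\infty).
\]
\end{theorem}

This model satisfies (R.1) and (R.2). It also satisfies (C.1)--(C.3) for every compact $\Theta$ with $\bb_t$ in its interior. Note that the recursion (\ref{renew}) does not confine the estimates to $\Theta$. Hence $N_b\to\infty$ alone does not imply the conclusions of Theorems 1 and 2 of \citet{wang2022}.

\section{Concluding Remarks}

Renewable LPRE estimation needs no moments beyond those that define its limiting covariance, and no restriction on any batch after the first. The restriction on the first batch is necessary for the original recursion and is removed by anchoring.

Several questions are left open. Our results are asymptotic, with $p$ fixed and the updating equations solved exactly, and we give no rate for $P(M>m)$. The construction in Theorem \ref{th3} uses growing batches and a very unlikely first batch. It shows that a hypothesis is needed, and does not suggest that divergence is common in practice. We have not determined whether the estimator can diverge with bounded covariates, an intercept and a constant batch size.

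\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Until the proof of Theorem \ref{th3}, assume (R.1) and (R.2). Write $\bt=\bb-\bb_t$, with the same accents as on $\bb$, and put
\[
h_i=\cosh e_i,\quad r_i=h_i\|\X_i\|,\quad \bm\xi_i=\sinh(e_i)\X_i,\quad
\bU_N=\sum_{i\le N}\bm\xi_i,\quad \bJ_N=\sum_{i\le N}h_i\X_i\X_i^T .
\]
Then $\E r_1^2<\infty$, $\E\bm\xi_1=\mathbf 0$ and $\|\bm\xi_i\|\le r_i$. Let $k(N)=\lceil\log_2N\rceil$. For $k\ge0$ and $\rho\in(0,1)$, define
\[
Z_k=1+2^{-k/2}\max_{N\le2^k}\|\bU_N\|,\quad
\bar Z_k=\sum_{j\le k}\rho^{k-j}Z_j,\quad
\eta_k=2^{-3k/2}\sum_{i\le2^k}r_i^3,\quad
\delta_k=\bar Z_k^4\eta_k .
\]
The sequence $Z_k$ is typically unbounded, and $\eta_k$ may tend to zero very slowly. The first lemma controls the two jointly.

\begin{lemma}\label{le1}
For each $\rho\in(0,1)$, $\delta_k\to0$ almost surely.
\end{lemma}

\noindent{\bf Proof.}
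Let primes denote quantities computed from $\bm\xi_i'=\bm\xi_i1\{r_i^2\le i\}$ and $r_i'=r_i1\{r_i^2\le i\}$. We have $\|\E\bm\xi_i'\|\le i^{-1/2}\E r_1^2$ and $\E\|\bm\xi_i'\|^4\le i\,\E r_1^2$. The sum of the first $2^k$ centered vectors therefore has fourth moment $O(4^k)$, and Doob's inequality gives $\sup_k\E(Z_k')^4<\infty$.

Let $Z_k^{(i)}$ be $Z_k'$ with the $i$th summand deleted. The same bound holds for it, uniformly in $i$. It is independent of $r_i'$, and $Z_k'\le Z_k^{(i)}+1$, because $\|\bm\xi_i'\|\le2^{k/2}$ for $i\le2^k$. By Minkowski's inequality, $\E\{(\bar Z_k')^4(r_i')^3\}\le C\,\E(r_i')^3$. Hence
\[
\sum_k\E\delta_k'\le C\sum_i i^{-3/2}\,\E\big[r_1^31\{r_1^2\le i\}\big]\le C\,\E r_1^2<\infty .
\]
Also $\sum_k2^{-3k/2}\E(\bar Z_k')^4<\infty$. By the Borel--Cantelli lemma, only finitely many terms are truncated. So $\bar Z_k\le B\bar Z_k'$ and $\eta_k\le\eta_k'+B2^{-3k/2}$ for a finite random $B$. It follows that $\sum_k\delta_k<\infty$ almost surely. \hfill$\square$

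\medskip
Fix a stream on which Lemma \ref{le1} holds for all rational $\rho$ and on which the strong laws used below hold. Until the proof of Theorem \ref{th3}, positive constants $c,C$ may depend on this stream, but never on the schedule. Put
\[
\gamma_k=\sum_{j\le k}2^{-(k-j)/4}\delta_j^{1/2},
\]
so that $\gamma_k\to0$. Call a schedule in $\Pi_N$, together with vectors $\bt_1,\ldots,\bt_b$, an \emph{$A$-controlled family} if
\begin{equation}\label{control}
\|\bt_l\|\le A\bar Z_{k(N_l)}2^{-k(N_l)/2}\qquad(1\le l\le b).
\end{equation}
For such a family, let $u_i=\X_i^T\bt_l$ for $i\in\D_l$, and define
\begin{gather*}
\bH=\sum_{i\le N}\cosh(u_i-e_i)\X_i\X_i^T,\qquad
\mathbf W=\sum_{i\le N}\sinh^2(u_i-e_i)\X_i\X_i^T,\\
\bR=\sum_{i\le N}\{u_i\cosh(u_i-e_i)-\sinh(u_i-e_i)-\sinh e_i\}\X_i .
\end{gather*}
By (\ref{agg}) and (\ref{final}), the errors $\tilde\bt_b$ and $\check\bt_b$ both have the form $\bH^{-1}(\bU_N+\bR)$, with $\bt_l=\tilde\bt_l$ and $\bt_l=\bar\bt_l$ respectively. The remainder $\bR$ is quadratic in the past errors, a feature also used by \citet{gao2026}.

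\begin{lemma}\label{le2}
Fix $A$ and a rational $\rho$. There is $C_A$, depending only on $A$ and $\sup_j\delta_j$, such that every $A$-controlled family satisfies, with $k=k(N)$,
\begin{equation}\label{rem}
\|\bR\|\le C_A2^{k/2}\gamma_k^2,\qquad \bar Z_k\|\bH-\bJ_N\|\le C_A2^k\gamma_k^2 .
\end{equation}
As $N\to\infty$, uniformly over these families,
\[
\bH/N\to\mathbb Q,\qquad \mathbf W/N\to\mathbb C,\qquad
\sqrt N\,\|\bH^{-1}(\bU_N+\bR)-\bJ_N^{-1}\bU_N\|\to0 .
\]
\end{lemma}

\noindent{\bf Proof.}
Group the batches by $j=k(N_l)$. An index $i$ in group $j$ satisfies $i\le2^j$, so
\[
|u_i|\le A\bar Z_j2^{-j/2}\|\X_i\|\le A\bar Z_j\eta_j^{1/3}\le A\delta_j^{1/3}.
\]
In particular the $u_i$ are bounded. We have $e^{-|u|}h_i\le\cosh(u-e_i)\le e^{|u|}h_i$. As a function of $u_i$, the expression in braces in $\bR$ vanishes at zero and has derivative $u_i\sinh(u_i-e_i)$. Its absolute value is thus at most $Ch_iu_i^2$. Since $h_i\|\X_i\|^3\le r_i^3$,
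\[
\|\bR\|\le C\sum_{j\le k}2^{j/2}\bar Z_j^2\eta_j,\qquad
\|\bH-\bJ_N\|\le C\sum_{j\le k}2^j\bar Z_j\eta_j .
\]
The first bound in (\ref{rem}) follows from $\bar Z_j^2\eta_j\le\delta_j$. For the second, $\eta_j\le2^{3(k-j)/2}\eta_k$ gives $\bar Z_k\bar Z_j\eta_j\le2^{3(k-j)/4}\delta_k^{1/2}\delta_j^{1/2}$, and $\delta_k^{1/2}\le\gamma_k$. Similarly, since $\sinh^2=\cosh^2-1$,
\[
\Big\|\mathbf W-\sum_{i\le N}\bm\xi_i\bm\xi_i^T\Big\|\le C\sum_{j\le k}\delta_j^{1/3}\sum_{i\le2^j}r_i^2=o(N).
\]
The strong law now gives the limits of $\bH/N$ and $\mathbf W/N$. For large $N$, the vector $\bt=\bH^{-1}(\bU_N+\bR)$ has norm at most $CZ_k2^{-k/2}$. Therefore
\[
\bt-\bJ_N^{-1}\bU_N=\bJ_N^{-1}\{\bR-(\bH-\bJ_N)\bt\}=O(2^{-k/2}\gamma_k^2),
\]
which proves the last limit. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{th1}.}
Let $\lambda>0$ be the smallest eigenvalue of $\mathbb Q$, and take $\rho=1/2$ and $A=5/\lambda$. Let $M$ be the least positive integer such that
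\[
\bJ_N\succeq\tfrac34\lambda N\,\mathbf I\quad\text{and}\quad C_A\gamma_{k(N)}^2\le\min(1,\lambda/8)
\qquad\text{for all }N\ge M .
\]
Take any schedule with $n_1\ge M$. Its first batch has full rank. We show by induction on $b$ that $\tilde\bt_1,\ldots,\tilde\bt_b$ satisfy (\ref{control}), using the standard localization of a convex minimizer by a sphere \citep[see, e.g.,][]{hjort1993}.

Suppose that this holds up to $b-1$, which is no assumption when $b=1$. Let $N=N_b$ and $k=k(N)$, and take any $\bt$ with $\|\bt\|=A\bar Z_k2^{-k/2}$. Form $\bH$ and $\bR$ from the $A$-controlled family $\tilde\bt_1,\ldots,\tilde\bt_{b-1},\bt$. By (\ref{agg}) for $b-1$,
\[
\bm\Psi(\bt):=\tilde\Q_{b-1}(\bt-\tilde\bt_{b-1})+\bS_b(\bb_t+\bt)=\bH\bt-\bU_N-\bR .
\]
By (\ref{rem}) and $N\le2^k<2N$, we have $\bH\succeq\frac14\lambda2^k\mathbf I$ and $\|\bU_N+\bR\|\le2^{k/2}Z_k$. Hence $\bt^T\bm\Psi(\bt)>0$ on the whole sphere. As $\bm\Psi$ is the gradient of a strictly convex function, its unique zero $\tilde\bt_b$ lies inside the sphere. This completes the induction.

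Lemma \ref{le2} now gives $\sqrt N\|\tilde\bt_b-\bJ_N^{-1}\bU_N\|\to0$ and $N\tilde\bV_b\to\bSig$, uniformly over $\Pi_N(M)$. For $N\ge M$ this set contains the one-batch schedule, whose estimator is $\hat\bb_N$. The triangle inequality gives the equivalence. The strong law and the central limit theorem for $\bU_N$ give the statements about $\hat\bb_N$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{th2}.}
By Lemma \ref{le2} and the preceding proof, it suffices to find $A$ and a rational $\rho$ such that the anchors $\bar\bt_l$ satisfy (\ref{control}) for every schedule. The strong law gives
\begin{equation}\label{gram}
c(N_b+1)\mathbf I\preceq\bG_b\preceq C(N_b+1)\mathbf I .
\end{equation}

\emph{Step 1: an energy inequality.}
We subtract the accumulated noise. Let $\bz_b=\bG_b^{-1}\bU_{N_b}$, $\by_b=\bar\bt_b-\bz_b$ and $V_b=\|\by_b\|^2_{\bG_b}$. For $i\in\D_b$, let $s_i=\X_i^T\by_b$ and $t_i=\X_i^T\bz_b$. The function $\psi_i(u)=\sinh(u-e_i)+\sinh e_i-u$ is nondecreasing and vanishes at zero. Since $\bG_{b-1}(\bz_b-\bz_{b-1})=\sum_{i\in\D_b}(\sinh e_i-t_i)\X_i$, equation (\ref{anchor}) becomes
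\[
\bG_{b-1}(\by_b-\by_{b-1})=-\sum_{i\in\D_b}\{s_i+\psi_i(s_i+t_i)\}\X_i .
\]
The quantity $-s\psi_i(s+t)$ can be positive only if $s+t$ lies between $0$ and $t$. It is therefore at most $t\psi_i(t)\le h_it^2e^{|t|}$. Taking the inner product of the last display with $2\by_b$ gives
\begin{equation}\label{energy}
V_b+D_b\le V_{b-1}+P_b,
\end{equation}
where
\[
D_b=\|\by_b-\by_{b-1}\|_{\bG_{b-1}}^2+\sum_{i\in\D_b}s_i^2,\qquad
P_b=2\sum_{i\in\D_b}h_it_i^2e^{|t_i|}.
\]
If $k(N_b)=j$, then $\|\bz_b\|\le CZ_j2^{-j/2}$, and $|t_i|\le CZ_j\eta_j^{1/3}\le C$ by Lemma \ref{le1}. Consequently
\begin{equation}\label{forcing}
\sum_{b:\,k(N_b)=j}P_b\le CZ_j^22^{-j}\sum_{i\le2^j}r_i^2\le CZ_j^2 .
\end{equation}

\emph{Step 2: contraction when the sample size doubles.}
Divide the stream into consecutive windows of $p$ observations, regardless of the schedule. By (R.2), the covariates in a window are linearly independent with positive probability. So for some $c_0>0$, with positive probability, all eigenvalues of a window's Gram matrix lie in $[c_0,1/c_0]$. Call such a window good. By the strong law, there is $N^*$ such that $(N/2,N]$ contains at least $cN$ good windows for all $N\ge N^*$.

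Suppose $N_b\ge N^*$, and let $a\ge0$ be the last index with $N_a\le N_b/2$. Put $k=k(N_b)$, $x=(N_a+1)/(N_b+1)$ and $P=\sum_{a<l\le b}P_l$. By (\ref{forcing}) and $Z_{k-1}\le\sqrt2Z_k$, we have $P\le CZ_k^2$. Let $I\subset(N_b/2,N_b]$ be a good window whose first index lies in batch $l$. Then
\[
c_0\|\by_l\|^2\le\sum_{i\in I}(\X_i^T\by_l)^2
\le2\sum_{i\in I}s_i^2+C\sum_{l'}\|\by_{l'}-\by_{l'-1}\|^2,
\]
where $l'$ ranges over the at most $p$ batches that begin in $I$. By (\ref{gram}) and (\ref{energy}), $\|\by_l\|^2\ge c(V_b-P)/N_b$. Summing over the good windows gives $\sum_{a<l\le b}D_l\ge c(V_b-P)$. Summing (\ref{energy}) then yields
\begin{equation}\label{con1}
V_b\le(1+c)^{-1}V_a+P .
\end{equation}

We need a stronger bound when $x$ is small. By (\ref{energy}), (\ref{gram}) and $N_{a+1}>N_b/2$,
\[
V_{a+1}\le V_a-\|\by_{a+1}-\by_a\|_{\bG_a}^2+P
\le2\|\by_{a+1}\|_{\bG_a}V_a^{1/2}+P\le C(xV_{a+1}V_a)^{1/2}+P .
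\]
Hence $V_b\le V_{a+1}+P\le CxV_a+3P$. For small enough $\alpha>0$,
\[
\min\{(1+c)^{-1},Cx\}\le(1+c)^{-(1-\alpha)}(Cx)^\alpha\le x^\alpha .
\]
Together with (\ref{con1}), this gives $V_b\le x^\alpha V_a+CZ_k^2$.

\emph{Step 3: iteration.}
Apply the last inequality repeatedly until the sample size falls below $N^*$, where $V$ is bounded by (\ref{energy}) and (\ref{forcing}). The factors $x$ telescope, and the successive values of $k$ decrease strictly. For rational $\rho\in(2^{-\alpha/2},1)$, we obtain
\[
V_b\le C\sum_{j\le k}2^{-\alpha(k-j)}Z_j^2\le C\bar Z_k^2 .
\]
This also holds when $N_b<N^*$. Thus $\|\bar\bt_b\|\le\|\by_b\|+\|\bz_b\|\le C\bar Z_k2^{-k/2}$, which is (\ref{control}). \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{th3}.}
The notation in this proof is separate from that above. The four coordinates of the error form two pairs. A rare observation transfers part of the accumulated Hessian of one pair to the other. The Hessian of the receiving pair then grows like the square root of the waiting time, until another rare observation transfers it back. Each exchange produces a net gain, and the error follows the logarithm of the Hessian.

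\medskip
\emph{Step 1: construction.}
Let $\bm\iota_1,\ldots,\bm\iota_4$ be the unit vectors of $\mathbb R^4$. The pairs are $\{1,2\}$ and $\{3,4\}$. Let $j'$ be the partner of $j$, and put $\mathbf p_j=\bm\iota_j+\bm\iota_{j'}$. For $k\ge2$, set
\[
L_k=2^k,\quad T_k=L_k^{14},\quad \nu_k=L_k^{17},\quad m_k=2^{20k^2},\quad K_k=k^8,\quad \Lambda_k=\exp(k^{2/3}).
\]
Define vectors of \emph{level} $k$ and \emph{type} $j$ by
\[
\ba_{k,j}=\bm\iota_j-L_k^{-1}\mathbf p_j\quad(1\le j\le4),\qquad
\bc_{k,j}=\bm\iota_j-\tfrac34L_k^{-1}\mathbf p_j-L_k^{-2}(\mathbf 1-\mathbf p_j)\quad(j=1,3).
\]
Let $\ba$ equal each $\ba_{k,j}$ with probability $\nu_k/m_k$ and each $\bc_{k,j}$ with probability $1/(m_kT_k)$. Give the remaining mass to $\ba_{2,1}$.

Let $\bm\sigma=(1,-1,1,-1)^T$, and let $\mathbf A$ be the invertible matrix with rows $\bm\sigma^T,\bm\iota_2^T,\bm\iota_3^T,\bm\iota_4^T$. If $\ba$ has type $j$, put $\X=\sigma_j\mathbf A\ba$. Since $\bm\sigma^T\ba=\sigma_j$, we have $\X\in\{1\}\times[-1,1]^3$. The support of $\X$ spans $\mathbb R^4$. In the coordinates $\bv=\mathbf A^T(\bb-\bb_t)$, the loss is $\cosh(\ba^T\bv-g)$, where $g=\sigma_j\log\epsilon$ is standard normal and independent of $\ba$.

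Fix a large $k_0$ with $m_{k_0}\ge m$. The first batch has size $m_{k_0}$. It is followed by \emph{stages} $k=k_0,k_0+1,\ldots$, and stage $k$ consists of $k^5L_kT_k$ batches of size $m_k$. An observation arriving in stage $k$ is \emph{common} if $\ba=\ba_{k,j}$ for some $j$, a \emph{trigger} if $\ba=\bc_{k,j}$ for some $j$, and \emph{old} if its level is below $k$. Except in Step 2, the first batch counts as part of stage $k_0$.

The \emph{weight} of an observation is its loss at the estimate computed from its own batch. Let $w_j$ be the total weight of type $j$ so far, and let $\bH$ be the sum of the matrices $\ba\ba^T$ multiplied by their weights. For the next batch, let $f_j$ be the sum of the losses of type $j$, and let $f=\sum_jf_j$. The recursion (\ref{renew}) moves $\bv$ to $\bv+\bD$, where $\bD$ minimizes
\[
\Phi(\bD)=\tfrac12\bD^T\bH\bD+f(\bv+\bD).
\]
After a batch of stage $l$, define $q_j=\nu_l\exp(\ba_{l,j}^T\bv)/w_j$.

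\medskip
\emph{Step 2: a good event.}
Require the following in every stage $k\ge k_0$.
\begin{itemize}
\item[(G1)] No observation has level above $k$. In each batch, $\sum e^{|g|}\le4m_k$. In each batch and for each type, the sums of $e^{g}$ and of $e^{-g}$ over the common observations lie in $[\nu_k,2\nu_k]$.
\item[(G2)] Each trigger has $|g|\le k^{2/3}$. At least $T_kL_k^{-1.1}$ batches separate any two triggers. There is no trigger in the first or the last $\lceil T_kL_k^{-0.1}\rceil$ batches.
\item[(G3)] Any $k^2T_k$ consecutive batches contain triggers of both types, and at most $k^3$ triggers.
\end{itemize}
Since $\E e^{\pm g}=\sqrt e\in(1,2)$ and $\E e^{|g|}<3$, Chebyshev's inequality and a union bound show that (G1) fails with probability $O(k^5L_k^{-2})$. A batch contains on average $1/T_k$ triggers of each type. Counting the expected number of offending triggers and pairs of triggers shows that (G2) fails with probability $O(k^5L_k^{-0.1})$. By binomial tail bounds, (G3) fails with probability at most $k^5L_kT_k\{2e^{-k^2}+(2e/k)^{k^3}\}$. These bounds are summable. For large $k_0$ the good event therefore has probability at least $1/2$, and it is independent of the first batch. We work on this event.

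\medskip
\emph{Step 3: starting states and epochs.}
We omit the subscript $k$ from $L,T,K,\Lambda$. The state after a batch of stage $k$ is a \emph{starting state} if, with $F=w_3$,
\begin{equation}\label{start}
\begin{gathered}
\tfrac12\le L^2w_j/F\le2,\qquad \tfrac13\le q_j\le3\qquad(j=1,2),\\
\Lambda^{-2}\le\exp(\bc_{k,3}^T\bv)/F\le\Lambda^2,\qquad \Lambda^{-1}\le w_4/F\le\Lambda,\\
L^{-15}\le q_4\le\Lambda L^{1.1}/T,\qquad \max_j|v_j-\log F|\le kK .
\end{gathered}
\end{equation}
An \emph{epoch} runs from this state up to and including the next batch with a trigger of type 1. We call that batch a \emph{switch}. The same definitions apply with the pairs interchanged, that is, with $1\leftrightarrow3$ and $2\leftrightarrow4$. The value $F$ is held fixed during an epoch.

The first batch gives a starting state with positive probability. To see this, take $k=k_0$ and let the batch contain only the four linearly independent vectors $\ba_{k,1},\ba_{k,2},\bc_{k,3},\ba_{k,4}$, each at least twice. If the $n$ errors attached to one vector are $y+x,y-x,y,\ldots,y$, their total loss is $(n-2+2\cosh x)\cosh(\ba^T\bv-y)$. We can thus prescribe its fitted value $y$ and any total weight above $n$. Take $\log F=2k^3L$, weights $FL^{-2},FL^{-2},F,F$, and fitted values giving $q_1=q_2=1$, $\bc_{k,3}^T\bv=\log F$ and $q_4=1/T$. The matrix of the four vectors is $\mathbf I+O(L^{-1})$, so $v_j=\log F+O(k^3)$. Then (\ref{start}) and $k^3L<\log F<3k^3L$ hold strictly. By continuity they hold on an open set of errors.

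\medskip
\noindent\emph{Claim.} Each epoch ends in a starting state with the pairs interchanged. If its switch lies in stage $l$, then $\log F$ increases by an amount in $[l,10l]$. All estimates in the epoch lie in
\[
\mathcal R=\{\bv:\max_j|v_j-\log F|\le2K^4\}.
\]

We prove the claim by induction over epochs. Consider an epoch that starts from (\ref{start}) in stage $k$. By (G3), a completed stage $l$ contains between $l^3L_l$ and $l^6L_l$ switches. By the induction hypothesis, $\log F$ grows by at least $(l+1)^3L_{l+1}$ between its first and last switches. It grows by at most $10l^7L_l$ in any stage $l$. Hence
\begin{equation}\label{level}
k^3L\le\log F\le KL .
\end{equation}
The claim and (\ref{level}) imply $v_j\to\infty$, and so prove the theorem.

From now on, $c$ and $C$ are absolute positive constants, and $o(1)$ terms tend to zero uniformly as $k\to\infty$. We write $x\asymp y$ if $c\le x/y\le C$, and $x\approx y$ if $\Lambda^{-C}\le x/y\le\Lambda^C$. Note that $K\le\Lambda=L^{o(1)}$. By (G3), the epoch has at most $Ck^2T$ batches and $Ck^3$ triggers, and lies in stages $k$ and $k+1$.

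\medskip
\emph{Step 4: one batch.}
Consider a batch of stage $l\in\{k,k+1\}$ and a point $\bv\in\mathcal R$. By (\ref{level}), $\ba^T\bv\ge0$ for every observation. For an old observation of type $j$, $\ba^T\bv\le\ba_{l,j}^T\bv-ck^3$. Moreover,
\begin{equation}\label{offset}
(\bc_{l,j}-\ba_{l,j})^T\bv,\quad(\ba_{k+1,j}-\ba_{k,j})^T\bv,\quad(\ba_{k+1,3}-\bc_{k,3})^T\bv
\quad\text{all lie in }[ck^3,CK].
\end{equation}
Since $\log m_l=O(k^2)$, (G1) gives
\begin{equation}\label{loss}
f_j(\bv)=\{1+O(e^{-ck^3})\}\big\{\kappa_j\nu_l\exp(\ba_{l,j}^T\bv)+\tfrac12\exp(\bc_{l,j}^T\bv-g)\big\},
\end{equation}
where $\kappa_j\in[1/2,1]$ does not depend on $\bv$. The second term is present only if the batch has a trigger of type $j$. In that case it exceeds the first by a factor in $[e^{ck^3},e^{CK}]$. Replacing $\sinh$ by $\cosh$ in the gradient costs at most $4m_l$ in each coordinate, so
\begin{equation}\label{grad}
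\partial_jf=f_j+O\{L^{-1}(f_j+f_{j'})+e^{-ck^3}f\}-\{1+o(1)\}L_l^{-2}f_i .
\end{equation}
The last term is present only if the batch has a trigger of type $i\notin\{j,j'\}$. All entries of a vector $\ba$ other than that of its type are nonpositive, so we also have
\begin{equation}\label{gradup}
\partial_jf\le f_j+4m_l .
\end{equation}

Put $\chi=L^{-2}w_3/\min(w_1,w_2)$. We shall show that, after $t$ batches of the epoch and before its switch,
\begin{equation}\label{boot}
\begin{gathered}
|v_j-\log F|\le K^2,\qquad L^{-3}\le w_j/F\le L^{20},\qquad w_j/w_{j'}\le L^{2/3}\qquad(1\le j\le4),\\
\text{and either }\ \chi\le L^{-1},\ \text{ or }\ t\le L^4,\ \chi\le3\ \text{ and }\ q_3+q_4\le L^{-10}.
\end{gathered}
\end{equation}
For $t=0$ this follows from (\ref{start}) and (\ref{offset}). Assume it up to time $t$, and consider batch $t+1$.

We first approximate $\bH$. Observations that were old on arrival, or that arrived before stage $k-1$, have total weight at most $e^{-ck^3}\sum_jw_j$. This follows from (\ref{loss}) for the earlier batches and from the growth of $\log F$ during stage $k-1$. Every other observation of type $j$ has $\ba=\bm\iota_j+O(L^{-1})$. Among these, only triggers have nonzero entries in the other pair, and those entries are $O(L^{-2})$. The triggers have total weight at most $2w_3$, since none of type 1 has arrived in this epoch. With (\ref{boot}), for every $\bD$,
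\begin{equation}\label{hess}
(\bH\bD)_j/w_j=\Delta_j+O(L^{-1/3}\|\bD\|)+1\{j\le2\}\,O\{\chi(|\Delta_3|+|\Delta_4|)\}.
\end{equation}
The current state has $q_j\le3$ for all $j$. For $t=0$ this is known, and for $t\ge1$ it follows from (\ref{loss}), since $w_j$ includes the weight of the last batch. Hence, by (\ref{offset}) and (\ref{loss}),
\begin{equation}\label{shift}
f_j(\bv)\le e^{CK}w_j,\qquad f_j(\bv+\bD)=f_j(\bv)e^{\Delta_j+o(1)}\quad\text{if }\max_i|\Delta_i|\le K^4 .
\end{equation}

To locate the update, minimize $\Phi$ subject to $\Delta_1,\Delta_2\ge-K^4$ and $\Delta_3,\Delta_4\ge-K^3$. Comparison with the point $-K^2\mathbf 1$ shows that the minimizer satisfies
\begin{equation}\label{fup}
f(\bv+\bD)\le CK^4\max_jw_j .
\end{equation}
By (G1), the numbers $y_j=\ba_{l,j}^T(\bv+\bD)$ are then at most $\log F+Ck$. Since $v_j+\Delta_j=y_j+(y_j+y_{j'})/(L_l-2)$, we get $\Delta_j\le2K^2$. Thus $\max_j|\Delta_j|\le K^4$ and $\bv+\bD\in\mathcal R$. If the constraint on $\Delta_j$ were active, (\ref{gradup}), (\ref{hess}) and (\ref{shift}) would give
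\[
\partial_j\Phi/w_j\le\Delta_j+CK^31\{j\le2\}+o(1)<0,
\]
contradicting optimality. So $\bD$ is the unconstrained minimizer. Put $d_j=f_j(\bv+\bD)/w_j$. The new weights are $w_j(1+d_j)$.

\medskip
\emph{Step 5: batches before the switch.}
Suppose that batch $t+1$ is not a switch. By (\ref{grad}) and (\ref{hess}), the equation $\nabla\Phi=\mathbf 0$ gives
\[
\Delta_j+d_j=O\{L^{-1/3}(\|\bD\|+\|\bd\|)\}+1\{j\le2\}\,O\{\chi(|\Delta_3|+|\Delta_4|+d_3)\}.
\]
Using this first for $j=3,4$ and then for $j=1,2$ shows that $\|\bd\|\asymp\|\bD\|=O(K^4)$. If $\chi>L^{-1}$, then $t\le L^4$, and by (G2) the batch lies in stage $k$ and has no trigger. In that case $\Delta_3,\Delta_4\le o(1)$ implies $d_3+d_4\le C(q_3+q_4)\le CL^{-10}$. In all cases, therefore,
\begin{equation}\label{scalar}
|\Delta_j+d_j|\le CL^{-1/3}\|\bd\|+CL^{-10}1\{t\le L^4\},\qquad
d_je^{d_j}=\{1+o(1)\}f_j(\bv)/w_j .
\end{equation}
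By (\ref{shift}), $d_j\le CK$, and so $d_j\le CK\log(1+d_j)$. Summing over the first $t+1$ batches and using (\ref{boot}), we obtain
\begin{equation}\label{sums}
\sum\|\bd\|+\sum\|\bD\|\le CkK,\qquad \sum|\ba^T\bD+d_j|=o(1),
\end{equation}
for every vector $\ba$ of type $j$ and level $k$ or $k+1$. In particular, the bound on $v_j$ in (\ref{boot}) persists.

Consider $r$ consecutive batches among these that have no trigger of type $j$ and lie in the same stage as the batch preceding them. If $q$ and $w$ are the values of $q_j$ and $w_j$ before this run, then after it
\begin{equation}\label{run}
q_j\asymp q/(1+rq),\qquad w_j\asymp w(1+rq)^{1/2}.
\end{equation}
To prove this, let $d^{(s)}$ be the value of $d_j$ in the $s$th batch of the run, and put
\[
\hat q_s=q\prod_{u\le s}\frac{\exp(-d^{(u)})}{1+d^{(u)}}.
\]
By (\ref{sums}), the value of $q_j$ after $s$ batches is $\{1+o(1)\}\hat q_s$. By (\ref{loss}) and (\ref{scalar}), $d^{(s)}\le4$ and $d^{(s)}\asymp\hat q_{s-1}\asymp\hat q_s$. Hence $1/\hat q_s-1/\hat q_{s-1}\asymp1$. This proves the first relation and shows that $\sum_s(d^{(s)})^2\le C$. The second relation follows from
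\[
\log(q/\hat q_r)=\sum_{s\le r}\{d^{(s)}+\log(1+d^{(s)})\}=2\log(w_j/w)+O(1).
\]

Within each stage, (\ref{run}) applies to $j=1,2,4$. For $j=3$, (\ref{sums}) shows that $\bc_{k,3}^T\bv$ rises by at most $o(1)$ during stage $k$. By (\ref{start}) and (\ref{loss}), $f_3\le C\Lambda^3F$ in batches with a trigger, and $f_3\le e^{-ck^3}F$ in the others, both before and after the update. Thus $w_3\approx F$ throughout stage $k$. Also $d_3\le Ck$ by (\ref{scalar}), so $\sum d_3\le Ck\log(w_3/F)\le Ck^2$. Hence $\exp(\bc_{k,3}^T\bv)\ge e^{-Ck^2}w_3$ throughout stage $k$.

Suppose the epoch reaches stage $k+1$. At the end of stage $k$, (\ref{run}) gives $q_1,q_2,q_4\ge cL^{-15}$. With the preceding bound and (\ref{offset}), the first batch of stage $k+1$ has $f_j(\bv)\ge e^{ck^3}w_j$ for all four $j$. In that batch $1\le d_j\le CK$, and after it $q_j\asymp1$ by (\ref{loss}). Relation (\ref{run}) then applies again, and it applies to $j=3$ until the first trigger of type 3. That trigger multiplies $w_3$ by at most $CK$ and leaves $\exp(\bc_{k+1,3}^T\bv)\le C\Lambda w_3$. By the argument of the previous paragraph, $w_3$ subsequently grows by a factor of at most $\Lambda^C$.

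Let $t_1$ and $t_2$ be the numbers of batches of the epoch processed so far in stages $k$ and $k+1$. Let $t_3\ge cTL^{-0.1}$ be the position of the first trigger of type 3 in stage $k+1$. Let $q_4^0$ be the initial value of $q_4$. We have shown that $(CK)^{-1}\le w_1/w_2\le CK$ and
\begin{equation}\label{weights}
\begin{gathered}
w_1\approx w_2\approx FL^{-2}(1+t_1)^{1/2}(1+t_2)^{1/2},\\
w_3\approx F\{1+\min(t_2,t_3)\}^{1/2},\qquad w_4\approx F(1+t_1q_4^0)^{1/2}(1+t_2)^{1/2}.
\end{gathered}
\end{equation}
Here $t_1,t_2\le Ck^2T$ and $t_1q_4^0\le L^{1.1+o(1)}$. Thus $L^{-o(1)}\le w_4/w_3\le L^{0.6+o(1)}$, and the bounds on the weights in (\ref{boot}) hold. If $t+1>L^4$, then $t_1>L^4$ by (G2), and $\chi\le L^{-2+o(1)}$. Otherwise there has been no trigger and no change of stage, so $w_3=\{1+o(1)\}F$, $\chi\le3$ and $q_3+q_4\le L^{-10}$. This proves (\ref{boot}) at time $t+1$.

\medskip
\emph{Step 6: the switch.}
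Let the switch lie in stage $l$, and let $W$ be the value of $w_1$ just before it. By (G2), $t_1\ge TL^{-1.1}$, and $t_2\ge cTL^{-0.1}$ if $l=k+1$. From (\ref{run}) and (\ref{weights}),
\begin{equation}\label{before}
L^4\le W/F\le L^{13},\qquad w_3+w_4\le L^{-3}W,\qquad
\frac{c}{k^2T}\le q_j\le\frac{CL^{1.1}}{T}\quad(j=1,2).
\end{equation}
Step 4 applies with $\chi\le L^{-1}$, and (\ref{fup}) gives $f(\bv+\bD)\le CK^5W$. For $j=1,2$, (\ref{grad}), (\ref{hess}) and (\ref{shift}) therefore give
\[
\Delta_j=-d_j+o(1),\qquad d_je^{d_j}=\{1+o(1)\}f_j(\bv)/w_j .
\]
It follows that $d_2=o(1)$, so $w_2$ and $q_2$ change by factors $1+o(1)$. Because of the trigger, $ck^3\le d_1\le CK$. The new value of $w_1$ is thus
\[
F'=W(1+d_1)=\{1+o(1)\}f_1(\bv+\bD)=\{\tfrac12+o(1)\}\exp\{\bc_{l,1}^T(\bv+\bD)-g\}.
\]
For $j=3,4$, (\ref{hess}) and (\ref{before}) give $(\bH\bD)_j=O(K^4L^{-3}W)=o(L^{-2}F')$. By (\ref{grad}), at the new estimate,
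\[
f_j+O\{L^{-1}(f_3+f_4)\}=\{1+o(1)\}L_l^{-2}F'\qquad(j=3,4).
\]
So both $f_j$ and the new $w_j$ equal $\{1+o(1)\}L_l^{-2}F'$. By (\ref{loss}), the new $q_j$ equals $\{1+o(1)\}/\kappa_j\in[1/3,3]$.

Together with (\ref{before}) and $(CK^2)^{-1}\le w_2/F'\le CK$, these facts verify every inequality in (\ref{start}) except the last, for stage $l$ and with the pairs interchanged. They also show that, at the new estimate $\bv'=\bv+\bD$, each of $\bc_{l,1}^T\bv'$ and $\ba_{l,j}^T\bv'$, $j=2,3,4$, equals $\log F'+O(k)$. Each differs from the corresponding coordinate of $\bv'$ by $O(K)$, which gives the last inequality. Finally, $L^4\le F'/F\le L^{14}$, so $\log(F'/F)\in[l,10l]$. This proves the claim and the theorem. \hfill$\square$

\end{document}
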